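# Resampled TD-JEPA: Near-Optimal Latent-Predictive Representations for Many Policies without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** TD-JEPA (Bagatella et al., 2025) factorizes the successor measures of many policies through two shared encoders and a policy-conditioned predictor. Its main theorem shows that, for symmetric dynamics and uniform data, its gradients match those of bootstrapped surrogate losses. We introduce a variant that appends freshly resampled random features to the state encoder and keeps the predictors linear. For arbitrary finite dynamics and full-support off-policy data, its expected gradients match those of the true approximation loss. From a random initialization, it reaches twice the optimal loss, up to any additive accuracy. The factor tends to one when a wider task encoder is compared with an optimum of fixed width. With enough random features, the number of updates is polynomial in norms of the transition operators and has no other dependence on the number of states, actions or policies. A modification is necessary: even for symmetric dynamics, the original predictor can lose a factor $\Omega(1/(1-\gamma))$ for all encoders of any prescribed width.

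## 1 Introduction

Zero-shot reinforcement learning (RL) needs representations that support value estimation for many rewards and many policies. One route is to approximate the successor measure $M_z$ of each policy $\pi_z$ at low rank (Touati and Ollivier, 2021). TD-JEPA uses the factorization $M_z\approx\phi T_z\psi^\top$, with a shared state encoder $\phi$ and task encoder $\psi$. It trains all three factors by temporal-difference (TD) prediction in latent space.

Theorem 3 of Bagatella et al. (2025) relates this procedure to TD losses for the successor measure, assuming symmetric transitions and uniform data. Their Appendix C relaxes these assumptions, but needs samples from the time-reversed dynamics of every policy. Neither result bounds the error of the learned factorization. They leave two questions open: whether an off-policy method can handle asymmetric dynamics, and whether TD learning optimizes the approximation loss when there are several policies.

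This paper answers both questions in their model of tabular encoders, linear predictors and exact expectations over transitions. The obstacle is that every TD target is projected onto the span of $\phi$, so the lost part of the dynamics never returns. We replace this projection by a random low-rank map whose mean is the identity.

For the resulting method, we show that **1)** the expected predictors and gradients are those of the true approximation loss, without symmetry, uniformity, importance weights or backward sampling; **2)** the mean dynamics converge to a near-optimal factorization from almost every initialization; **3)** the randomized algorithm has a finite-time guarantee that needs no spectral gap. We also show that **4)** the original predictor admits no horizon-free approximation factor, however its encoders are trained.

The closest later result we know is due to H. Tang et al. (2026). They obtain exact gradients from bidirectional TD learning for one reference policy, given exact and unrestricted predictor functions. We treat any number of policies and store only latent matrices for each. Appendix A discusses further work and the origin of our tools.

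## 2 Preliminaries

Consider a finite reward-free MDP with states $\mathcal S$, discount $\gamma\in[0,1)$ and horizon $H=1/(1-\gamma)$. Fix a finite family of policies $\pi_z$, with $z\sim q$. Given $z$, the data are triples $(x,s',x')$, where $x$ has law $\rho$ on a set $\mathcal X$. We cover two cases.

- *Action-free*, as in the analysis of TD-JEPA: $x=s$ and $x'=s'\sim P^{\pi_z}(\cdot\mid s)$.
- *Off-policy*: $x=(s,a)$, $s'\sim P(\cdot\mid s,a)$ and $x'=(s',a')$ with $a'\sim\pi_z(\cdot\mid s')$.

Let $\mu$ be a reference distribution on $\mathcal S$. We assume only that $\rho$ and $\mu$ have full support. We write $\mathbb E_{\mathcal D}$, $\mathbb E_z$ and $\mathbb E$ for expectations over triples, policies and the algorithm's randomness.

**Successor measures.** Identify a function $f$ on $\mathcal X$ with the vector $(\sqrt{\rho(x)}f(x))_x$, and likewise on $\mathcal S$ with $\mu$. Gradients are taken in these coordinates. Define matrices $P_z,K_z,M_z$ by
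$$f^\top P_zg=\mathbb E_{\mathcal D}[f(x)g(s')],\qquad f^\top K_zf'=\mathbb E_{\mathcal D}[f(x)f'(x')],\qquad M_z=\sum_{j\ge0}\gamma^jK_z^jP_z.$$
The series converges because $K_z$ is similar to a stochastic matrix. The successor measure $M_z$ maps rewards to values. We write $M_z^{(n)}$ for the sum over $j<n$.

**Approximation loss.** The encoders $\phi\in\mathbb R^{|\mathcal X|\times d_\phi}$ and $\psi\in\mathbb R^{|\mathcal S|\times d_\psi}$ have orthonormal columns, which our updates preserve. Let $\Pi_\phi$ be the orthogonal projector onto the span of $\phi$, and $\Pi_\phi^\perp=I-\Pi_\phi$. Unmarked matrix norms are Frobenius norms. The objective is
$$\mathcal L_{\rm SM}(\phi,T,\psi)=\tfrac12\mathbb E_z\|\phi T_z\psi^\top-M_z\|^2 .$$
Let $\mathrm{OPT}(k',k)$ be its minimum over all predictors and all encoders of widths $k'$ and $k$. The best predictor is $T_z^\star=\phi^\top M_z\psi$, since
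$$2\mathcal L_{\rm SM}=\mathcal E(\phi,\psi)+\mathbb E_z\|T_z-T_z^\star\|^2,\qquad \mathcal E(\phi,\psi):=\mathbb E_z\|M_z-\Pi_\phi M_z\Pi_\psi\|^2. \tag{1}$$
The part of the loss due to the task encoder alone is $\mathcal L_{\rm task}(\psi)=\frac12\mathbb E_z\|M_z\Pi_\psi^\perp\|^2$.

**TD-JEPA.** The original method regresses $T_z^\top\phi(x)$ on the frozen target $\psi(s')+\gamma T_z^\top\phi(x')$. When the inverse exists, its fixed point is
$$T_z^{\rm TD}=(I-\gamma\phi^\top K_z\phi)^{-1}\phi^\top P_z\psi. \tag{2}$$
Its main theorem concerns the action-free case with $\rho=\mu$ uniform and every $P_z$ symmetric. It states that $\phi T_z^{\rm TD}$ is an *oblique* projection of $M_z\psi$, and that the encoder gradients equal those of forward and backward TD losses with frozen targets.

**Problem constants.** Our rates involve the finite quantities
$$\kappa=\max_z\sum_{j\ge0}\gamma^j\|K_z^j\|_2,\qquad \nu=\max_z\sum_{j\ge1}\gamma^{2j}\|K_z^j\|^2,\qquad \Lambda=\kappa^2\max_z\|P_z\|^2 .$$
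Since $P_z$ preserves constant functions, $\Lambda\ge\kappa^2\ge1$. For example, take action-free chains of rank at most $r$ that all leave $\rho=\mu$ invariant. Then $\kappa=H$, $\nu\le rH/2$ and $\Lambda\le rH^2$.

## 3 Resampled Temporal-Difference Representations

### 3.1 Latent prediction with resampled features

Let $N=|\mathcal X|-d_\phi$ and fix $1\le p\le N$. Draw independent matrices $\xi_1,\xi_2,\dots$, each uniform among those with $p$ orthonormal columns orthogonal to $\phi$. All policies share these draws. For $\alpha\in[0,1]$, set
$$\Phi_j=[\phi,\xi_j],\qquad \Gamma_\alpha=\operatorname{diag}\big(I_{d_\phi},\ \alpha\tfrac Np I_p\big).$$
Start from $F_{z,0}=0$ and perform $n$ *forward sweeps*:
$$W_{z,j}=\arg\min_W\mathbb E_{\mathcal D}\big\|W^\top\Phi_j(x)-\psi(s')-\gamma F_{z,j-1}(x')\big\|^2,\qquad F_{z,j}=\Phi_j\Gamma_1W_{z,j}. \tag{3}$$
This is the TD-JEPA regression with a target network, except that the random features are redrawn at each target update and rescaled as in dropout. The predictor $\hat T_z$ consists of the first $d_\phi$ rows of $W_{z,n}$.

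### 3.2 Backward prediction from forward transitions

Start from $B_{z,0}=\Phi_n\Gamma_\alpha W_{z,n}$ and perform $n-1$ *backward sweeps*:
$$\begin{aligned}\tilde W_{z,j}&=\arg\min_W\mathbb E_{\mathcal D}\Big[\tfrac12\|W^\top\Phi_{n+j}(x)\|^2-\gamma B_{z,j-1}(x)^\top W^\top\Phi_{n+j}(x')\Big],\\ B_{z,j}&=B_{z,0}+\Phi_{n+j}\Gamma_1\tilde W_{z,j}.\end{aligned} \tag{4}$$
The quadratic term evaluates the new prediction at $x$, while the linear term evaluates it at $x'$. This applies $K_z^\top$ using ordinary forward triples.

### 3.3 Training the state and task encoders

Let $F'$ come from an independent run of (3). The encoder losses are
$$\ell_\phi=\tfrac12\mathbb E_z\mathbb E_{\mathcal D}\big\|\hat T_z^\top\phi(x)-\psi(s')-\gamma F'_{z,n-1}(x')\big\|^2,\qquad \ell_\psi=-\mathbb E_z\mathbb E_{\mathcal D}\big[B_{z,n-1}(x)^\top\psi(s')\big].$$
We differentiate only the displayed $\phi(x)$ in $\ell_\phi$ and the displayed $\psi(s')$ in $\ell_\psi$. Put $g_\phi=\Pi_\phi^\perp\nabla\ell_\phi$ and $g_\psi=\Pi_\psi^\perp\nabla\ell_\psi$. If $s'$ has law $\mu$, then $g_\psi$ is also the projected gradient of the latent regression of $\psi(s')$ on $B_{z,n-1}(x)$.

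An *update* of $\phi$ uses fresh random features and sets $\phi\leftarrow\operatorname{orth}(\phi-\eta g_\phi)$, where $\operatorname{orth}(V)=V(V^\top V)^{-1/2}$. Updates of $\psi$ are analogous. The matrix being inverted is $I+\eta^2g^\top g$, so the encoders cannot collapse. Each policy needs only a constant number of $(d_\phi+p)\times d_\psi$ matrices in memory.

> **Algorithm 1: Resampled TD-JEPA** (parameters $p,n,t,\eta$, with $\alpha=1$)
>
> Below, the $\zeta$'s are fresh standard Gaussian vectors, and $\tau,\tau'$ are independent and uniform on $\{0,\dots,t-1\}$. Initial columns are orthonormalized, and completed arbitrarily if dependent.
>
> 1. Draw each column of $\psi$ as $\sum_z\sqrt{q(z)}P_z^\top\zeta_z$. With any fixed orthonormal $\phi$, update $\psi$ for $\tau$ steps.
> 2. Draw each column of $\phi$ as $\sum_z\sqrt{q(z)}(P_z\zeta_z+\gamma K_z\zeta_z')$. Update $\phi$ for $\tau'$ steps.
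> 3. Let $T_z$ be the average of $\hat T_z$ over $t$ independent runs of (3). Return $(\phi,T,\psi)$.

The random features are discarded after training, so the output has the same form as that of TD-JEPA.

## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Gradient matching

**Theorem 1.** *Fix orthonormal $\phi,\psi$, any $p\ge1$ and $\alpha\in[0,1]$. As $n\to\infty$, the expectations of $\hat T_z,g_\phi,g_\psi$ converge to limits $\bar T_z,\bar g_\phi,\bar g_\psi$, and the following hold.*

1. *For all $z$, $\bar T_z=T_z^\star$. Thus $\phi\bar T_z=\Pi_\phi M_z\psi$.*
2. *The expected gradients are*
$$\bar g_\phi=\nabla_\phi\mathcal L_{\rm SM}(\phi,T^\star,\psi),\qquad \bar g_\psi=(1-\alpha)\nabla_\psi\mathcal L_{\rm SM}(\phi,T^\star,\psi)+\alpha\nabla_\psi\mathcal L_{\rm task}(\psi).$$
3. *If $p\ge\min\{4\nu,N\}$, then for every $n$,*
$$\mathbb E\|\hat T_z\|^2\le2\Lambda,\qquad \mathbb E\|g_\phi\|^2\le4\Lambda^2,\qquad \mathbb E\|g_\psi\|^2\le48\Lambda^2 .$$

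*For finite $n$, the expectations satisfy statements 1 and 2 exactly, with $M_z^{(n)}$ in place of $M_z$ throughout.*

At $\alpha=0$, this strengthens both conclusions of the TD-JEPA theorem and drops symmetry and uniformity. The oblique projection becomes orthogonal, and the surrogate losses become $\mathcal L_{\rm SM}$ itself. Statement 3 does not require $\gamma K_z$ to be a contraction. The predictors therefore stay bounded in mean square even on off-policy problems where projected TD iteration diverges.

### 4.2 Convergence to a near-optimal factorization

The loss is not convex, so matching its gradient does not by itself control the final error. Any positive $\alpha$ provides such control.

**Theorem 2.** *Let $\alpha\in[0,1)$. From every orthonormal initialization, the flow $\dot\phi=-\bar g_\phi$, $\dot\psi=-\bar g_\psi$ stays orthonormal and converges. Along it, $(1-\alpha)\mathcal L_{\rm SM}(\phi,T^\star,\psi)+\alpha\mathcal L_{\rm task}(\psi)$ is nonincreasing. If $\alpha>0$, then for almost every initialization the limit satisfies*
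$$\mathcal L_{\rm SM}(\phi,T^\star,\psi)\le\Big(1+\frac{k}{\alpha d_\psi}\Big)\mathrm{OPT}(d_\phi,k)\qquad\text{for all }1\le k\le d_\psi .$$

This flow trains both encoders simultaneously, but averages out the random features. Our main result applies to the randomized algorithm itself, with finitely many sweeps and updates.

**Theorem 3.** *For every $p\ge1$ and $\varepsilon,\delta\in(0,1)$, there are $n,t,\eta$ such that, with probability at least $1-\delta$, Algorithm 1 returns*
$$\mathcal L_{\rm SM}(\phi,T,\psi)\le\Big(1+\frac{k}{d_\psi}\Big)\mathrm{OPT}(d_\phi,k)+\varepsilon\qquad\text{for all }1\le k\le d_\psi .$$
*If $p\ge\min\{4\nu,N\}$, one can take $n=O(\kappa\log(2\Lambda/\varepsilon))$ and $t$ polynomial in $\Lambda,\nu,d_\phi,d_\psi,1/\varepsilon,1/\delta$.*

Against the best factorization of the same size, the factor is $2$. In particular, an exact factorization is recovered to any accuracy whenever one exists. A task encoder of width $k/\varepsilon$ gives the factor $1+\varepsilon$ against width $k$, without widening the state encoder.

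### 4.3 Limits of the original predictor

Changing only the training of the encoders cannot give these guarantees.

**Theorem 4.** *For every $\gamma\in(2/3,1)$ and $d\ge1$, there is an action-free instance with $4d$ policies, uniform $\rho=\mu$ and symmetric rank-two kernels, such that $\mathrm{OPT}(2,2)\le3H$ but*
$$\mathcal L_{\rm SM}(\phi,T^{\rm TD},\psi)\ge H^2/16$$
*for every orthonormal $\phi$ of width at most $d$ and every orthonormal $\psi$ of any width.*

This instance meets all the assumptions of the TD-JEPA theorem, yet the original method loses a factor of at least $H/48$. Under those assumptions the order $H$ is tight (Appendix B.4). On the same instance, Algorithm 1 reaches loss $6H+\varepsilon$ with two learned features per encoder and at most $\lceil4H\rceil$ random ones. Its number of updates does not depend on $d$.

### 4.4 Policy evaluation for unseen rewards

For a new reward $r$, the zero-shot estimate of the value $M_zr$ is $\phi T_z\psi^\top r$. As in Theorem 4 of Bagatella et al. (2025), its mean squared error is at most $2\mathcal L_{\rm SM}\|r\|^2$, because the Frobenius norm dominates the operator norm. On the event of Theorem 3, we obtain, for all rewards at once,
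$$\mathbb E_z\|M_zr-\phi T_z\psi^\top r\|_{L^2(\rho)}^2\le\big(4\,\mathrm{OPT}(d_\phi,d_\psi)+2\varepsilon\big)\|r\|_{L^2(\mu)}^2 .$$

## 5 Conclusion

With several policies, bootstrapping through a fixed shared encoder can cost a factor of the horizon. Resampled features remove this cost and, combined with backward prediction, give near-optimal factorizations for asymmetric, off-policy problems.

The analysis keeps the policies fixed and the encoders tabular. It counts updates rather than sampled transitions, and the degree of the polynomial is not optimized. For nearly deterministic dynamics or poor coverage, $\nu$ can be so large that the polynomial bound requires $p=N$. We have not evaluated the method empirically.

## References

- Allen-Zhu and Li (2017). First efficient convergence for streaming k-PCA. FOCS.
- Amortila, Jiang and Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.
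- Bagatella, Pirotta, Touati, Lazaric and Tirinzoni (2025). TD-JEPA: Latent-predictive representations for zero-shot reinforcement learning. arXiv:2510.00739.
- Blier, Tallec and Ollivier (2021). Learning successor states and goal-dependent values. arXiv:2101.07123.
- Ghavamzadeh, Lazaric, Maillard and Munos (2010). LSTD with random projections. NeurIPS.
- Halko, Martinsson and Tropp (2011). Finding structure with randomness. SIAM Review.
- Khetarpal et al. (2024). A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035.
- Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht (2019). First-order methods almost always avoid strict saddle points. Mathematical Programming.
- Le Lan et al. (2023). Bootstrapped representations in reinforcement learning. arXiv:2306.10171.
- Li, Zhang, Zou and Zhang (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
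- Lim and Weare (2017). Fast randomized iteration. SIAM Review.
- Liu (2026). Unbiased low-rank approximation for repeated matrix-vector multiplication: Stability and optimal sampling. arXiv:2611.00787.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna.
- Meyer, Musco, Musco and Woodruff (2021). Hutch++: Optimal stochastic trace estimation. SOSA.
- Mou, Pananjady and Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
- C. Tang (2019). Exponentially convergent stochastic k-PCA without variance reduction. NeurIPS.
- H. Tang et al. (2026). SUAF: Spectral universal advantage features for zero-shot policy improvement. arXiv:2611.27919.
- Y. Tang et al. (2023). Understanding self-predictive learning for reinforcement learning. arXiv:2212.03319.
- Touati and Ollivier (2021). Learning one representation to optimize all rewards. NeurIPS.
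- Tsitsiklis and Van Roy (1999). Optimal stopping of Markov processes. IEEE Transactions on Automatic Control.
- Vannieuwenhoven, Vandebril and Meerbergen (2012). A new truncation strategy for the higher-order singular value decomposition. SIAM Journal on Scientific Computing.
- Weare and Webber (2023). Randomly sparsified Richardson iteration. arXiv:2309.17270.
- Wen, Dai, Li and Schuurmans (2020). Batch stationary distribution estimation. ICML.

## Appendix A: Extended Related Work

**Theory of latent-predictive and TD representations.** Y. Tang et al. (2023) analyze one-step latent prediction, including a bidirectional version, and Khetarpal et al. (2024) add actions. Blier et al. (2021) and Le Lan et al. (2023) connect TD learning to spectral decompositions for a single policy. Pairing forward with backward TD goes back to the former. Li et al. (2026) study neural feature learning on a constructed family of MDPs. These works do not compare a learned multi-policy factorization with its optimum.

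**Approximation factors.** Mou et al. (2020) and Amortila et al. (2023) prove lower bounds for value estimation with *given* features. Theorem 4 fixes the instance first and then holds for every choice of features.

**Randomized iteration.** Unbiased compression inside a fixed-point iteration is an established idea (Lim and Weare, 2017; Weare and Webber, 2023; Liu, 2026). Lemma 2 is the analogue, for random subspaces, of the variance bound of Weare and Webber. Treating one subspace exactly and probing its complement at random is the principle of Hutch++ (Meyer et al., 2021). Ghavamzadeh et al. (2010) use a random projection in TD learning, but keep it fixed. Losses of the form (4) appear in stationary distribution estimation (Wen et al., 2020). H. Tang et al. (2026) also eliminate density ratios from backward TD.

**Low-rank approximation.** The order of the stages in Algorithm 1, and the factor $2$, come from the sequentially truncated higher-order SVD (Vannieuwenhoven et al., 2012). Lemma 3 is an elementary oversampled version of that bound. The encoder step is the matrix Krasulina update (C. Tang, 2019), and the initialization is a randomized range finder (Halko et al., 2011). Allen-Zhu and Li (2017) give gap-free rates for streaming PCA. We prove Lemma 4 directly because our noise depends on the iterate and is controlled only in second moment.

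## Appendix B: Proofs

Define
$$G=\mathbb E_zM_z^\top M_z,\quad G_\phi=\mathbb E_zM_z^\top\Pi_\phi M_z,\quad G_{\phi,\alpha}=(1-\alpha)G_\phi+\alpha G,\quad J_\psi=\mathbb E_zM_z\Pi_\psi M_z^\top .$$
Then $\alpha G\preceq G_{\phi,\alpha}\preceq G$ and
$$\mathcal E(\phi,\psi)=\operatorname{tr}G-\operatorname{tr}(\phi^\top J_\psi\phi)=\operatorname{tr}G-\operatorname{tr}(\psi^\top G_\phi\psi). \tag{5}$$
Eigenvalues are listed in decreasing order and padded with zeros. For $A\succeq0$ and $V$ with $d$ orthonormal columns, let
$$\operatorname{gap}_A(V)=\sum_{i\le d}\lambda_i(A)-\operatorname{tr}(V^\top AV),$$
which is nonnegative by Ky Fan's maximum principle.

### B.1 Proof of Theorem 1

Let $Q_j=\Phi_j\Gamma_1\Phi_j^\top=\Pi_\phi+\frac Np\xi_j\xi_j^\top$. Put $\theta=2/p$ if $p<N$, and $\theta=0$ if $p=N$. Then $\theta\le2$, and the condition of statement 3 gives $\theta\nu\le\frac12$.

**Lemma 1.** *We have $\mathbb EQ_j=I$. For fixed matrices $C,Y$,*
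$$\mathbb E\|C(Q_j-I)Y\|^2\le\theta\|C\|^2\|Y\|^2 .$$

*Proof.* Orthogonal invariance gives $\mathbb E\xi_j\xi_j^\top=\frac pN\Pi_\phi^\perp$, hence the mean. If $p=N$, then $Q_j=I$, so assume $p<N$.

As $Q_j-I$ vanishes on the span of $\phi$, consider a unit vector $y\perp\phi$ and put $e=(Q_j-I)y$. The variable $\omega=\|\xi_j^\top y\|^2$ is $\mathrm{Beta}(\frac p2,\frac{N-p}2)$, with $\mathbb E\omega=\frac pN$ and $\mathbb E\omega^2=\frac{p(p+2)}{N(N+2)}$. The matrix $\mathbb Eee^\top$ vanishes on the span of $\phi$ and commutes with all orthogonal maps fixing $\phi$ and $y$. Its eigenvalues on $y$ and on the remaining $N-1$ directions are therefore
$$\frac{N^2}{p^2}\operatorname{Var}\omega=\frac{2(N-p)}{p(N+2)},\qquad \frac{N^2}{p^2}\,\frac{\mathbb E(\omega-\omega^2)}{N-1}=\frac{N(N-p)}{p(N+2)(N-1)} .$$
Both are at most $\theta$, so $\mathbb E\|Ce\|^2\le\theta\|C\|^2$. Sum over the columns of $Y$. ∎

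**Lemma 2.** *Let $L$ be a fixed matrix, and let $Y_1$ be square integrable and independent of the $Q_j$. Define $Y_{j+1}=Y_1+LQ_jY_j$ and $\bar Y_j=\sum_{i=0}^{j-1}L^iY_1$. Then $\mathbb E[Y_j\mid Y_1]=\bar Y_j$. If $\theta\sum_{i\ge1}\|L^i\|^2\le\frac12$, then*
$$\mathbb E\|Y_j\|^2\le2\max_{i\le j}\mathbb E\|\bar Y_i\|^2 .$$

*Proof.* Unrolling the recursion gives
$$Y_j=\bar Y_j+\sum_{i=1}^{j-1}L^{j-i}(Q_i-I)Y_i .$$
Given $Y_1$, the summands are martingale differences. This proves the first claim and shows that all cross terms vanish in expectation. Lemma 1 then yields
$$\mathbb E\|Y_j\|^2\le\mathbb E\|\bar Y_j\|^2+\tfrac12\max_{i<j}\mathbb E\|Y_i\|^2 ,$$
and induction completes the proof. ∎

We drop the index $z$ when it is fixed.

**Statement 1.** Put $Y_j=P\psi+\gamma KF_{j-1}$. Since $\Phi_j$ is orthonormal, (3) gives $W_j=\Phi_j^\top Y_j$ and $F_j=Q_jY_j$. Lemma 2 with $L=\gamma K$ gives $\mathbb EY_n=M^{(n)}\psi$. As $\hat T=\phi^\top Y_n$, we get $\mathbb E\hat T=\phi^\top M^{(n)}\psi$.

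**Statement 2.** We have $\nabla\ell_\phi=\mathbb E_z(\phi\hat T_z-Y'_{z,n})\hat T_z^\top$, so $g_\phi=-\Pi_\phi^\perp\mathbb E_zY'_{z,n}\hat T_z^\top$. The two runs are independent, hence
$$\mathbb Eg_\phi=-\Pi_\phi^\perp\,\mathbb E_z\big[M_z^{(n)}\Pi_\psi M_z^{(n)\top}\big]\phi .$$

For the backward sweeps, note that
$$B_0=\big[\Pi_\phi+\alpha\Pi_\phi^\perp+\alpha(Q_n-I)\big]Y_n, \tag{6}$$
where $Q_n$ is independent of $Y_n$. Put $Z_j=\gamma K^\top B_{j-1}$. Then (4) gives $\tilde W_j=\Phi_{n+j}^\top Z_j$, so
$$B_j=B_0+Q_{n+j}Z_j,\qquad Z_{j+1}=Z_1+\gamma K^\top Q_{n+j}Z_j .$$
Lemma 2 with $L=\gamma K^\top$ gives $\mathbb E[P^\top B_{n-1}\mid B_0]=M^{(n)\top}B_0$. Since $g_\psi=-\Pi_\psi^\perp\mathbb E_zP_z^\top B_{z,n-1}$,
$$\mathbb Eg_\psi=-\Pi_\psi^\perp\,\mathbb E_z\big[M_z^{(n)\top}(\Pi_\phi+\alpha\Pi_\phi^\perp)M_z^{(n)}\big]\psi .$$
Letting $n\to\infty$,
$$\bar g_\phi=-\Pi_\phi^\perp J_\psi\phi,\qquad \bar g_\psi=-\Pi_\psi^\perp G_{\phi,\alpha}\psi. \tag{7}$$

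On the other hand, direct differentiation at $T=T^\star$ gives
$$\begin{aligned}\nabla_\phi\mathcal L_{\rm SM}&=\mathbb E_z(\phi T_z-M_z\psi)T_z^\top=-\Pi_\phi^\perp J_\psi\phi,\\ \nabla_\psi\mathcal L_{\rm SM}&=\mathbb E_z(\psi T_z^\top-M_z^\top\phi)T_z=-\Pi_\psi^\perp G_\phi\psi .\end{aligned}$$
Using $\Pi_\psi=\psi(\psi^\top\psi)^{-1}\psi^\top$, we also get $\nabla_\psi\mathcal L_{\rm task}=-\Pi_\psi^\perp G\psi$. Comparison with (7) proves the statement. The same computation with $M_z^{(n)}$ proves its finite-$n$ version.

**Statement 3.** Since $\|M^{(j)}\psi\|^2\le\Lambda$, Lemma 2 gives $\mathbb E\|Y_n\|^2\le2\Lambda$. This bounds $\hat T$. Independence and Jensen's inequality over $z$ then give $\mathbb E\|g_\phi\|^2\le4\Lambda^2$.

By (6) and Lemma 1, every fixed matrix $C$ satisfies
$$\mathbb E\|CB_0\|^2\le2\Lambda\big(\|C\|_2^2+\theta\|C\|^2\big).$$
For $C=\sum_{i=1}^j(\gamma K^\top)^i$, we have $\|C\|_2\le\kappa$ and $\|C\|^2\le\kappa^2\|\gamma K\|^2\le\kappa^2\nu$. Thus $\mathbb E\|CB_0\|^2\le3\kappa^2\Lambda$, and Lemma 2 gives $\mathbb E\|Z_j\|^2\le6\kappa^2\Lambda$.

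Finally, $P^\top B_{n-1}=P^\top B_0+P^\top Q_{2n-1}Z_{n-1}$, where the second term is absent if $n=1$. Applying Lemma 1 to each term,
$$\mathbb E\|P^\top B_{n-1}\|^2\le2(1+\theta)\|P\|^2(2\Lambda+6\kappa^2\Lambda)\le48\Lambda^2 .$$
Jensen's inequality over $z$ bounds $g_\psi$. ∎

### B.2 Proof of Theorem 2

**Lemma 3.** *For $\alpha\in(0,1]$, orthonormal $\phi,\psi$ and $1\le k\le d_\psi$,*
$$\mathcal E(\phi,\psi)\le2\Big(1+\frac k{\alpha d_\psi}\Big)\mathrm{OPT}(d_\phi,k)+\operatorname{gap}_{J_\psi}(\phi)+\frac1\alpha\operatorname{gap}_{G_{\phi,\alpha}}(\psi).$$
*This holds for any family of matrices $M_z$.*

*Proof.* Write $d=d_\psi$. Let $(\phi^*,\psi^*)$ be optimal orthonormal encoders of widths $(d_\phi,k)$, and put $\mathcal E^*=\mathcal E(\phi^*,\psi^*)=2\,\mathrm{OPT}(d_\phi,k)$. By (5),
$$\mathcal E(\phi,\psi)\le\mathcal E(\phi^*,\psi)+\operatorname{gap}_{J_\psi}(\phi).$$
Choose $W$ with at most $k$ columns so that $[\psi,W]$ is an orthonormal basis of the joint span of $\psi$ and $\psi^*$. Then $\Pi_{\psi^*}\preceq\Pi_\psi+WW^\top$. Using (5) and $0\preceq G_{\phi^*}\preceq G\preceq G_{\phi,\alpha}/\alpha$,
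$$\mathcal E(\phi^*,\psi)\le\mathcal E^*+\tfrac1\alpha\operatorname{tr}(W^\top G_{\phi,\alpha}W).$$
Apply Ky Fan's principle to $[\psi,W]$, and then use $G_{\phi,\alpha}\preceq G$:
$$\operatorname{tr}(W^\top G_{\phi,\alpha}W)\le\operatorname{gap}_{G_{\phi,\alpha}}(\psi)+\sum_{i=d+1}^{d+k}\lambda_i(G).$$
Finally, (5) gives $\mathcal E^*\ge\operatorname{tr}G-\operatorname{tr}(\psi^{*\top}G\psi^*)$. Since $k\le d$ and the eigenvalues decrease,
$$\mathcal E^*\ge\sum_{i=k+1}^{d+k}\lambda_i(G)\ge\frac dk\sum_{i=d+1}^{d+k}\lambda_i(G).$$
Combining the four displays proves the lemma. ∎

Let $\mathcal L_\alpha=\frac{1-\alpha}2\mathcal E+\alpha\mathcal L_{\rm task}$. Pairs of orthonormal encoders form a compact analytic manifold, which we equip with the metric $(1-\alpha)\|\mathrm d\phi\|^2+\|\mathrm d\psi\|^2$. In the Euclidean metric on orthonormal matrices, the gradient of $\frac12\operatorname{tr}(V^\top AV)$ is $\Pi_V^\perp AV$. By (5) and (7), our flow is therefore the gradient flow of $\mathcal L_\alpha$ on this manifold. This proves orthonormality and monotonicity.

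We use two published facts.

- On a compact real-analytic Riemannian manifold, every gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ self-map of a manifold with everywhere invertible differential, only a null set of points converges to fixed points where the differential has an eigenvalue of modulus above one (Lee et al., 2019).

The first fact gives convergence. We apply the second to the time-one map, whose differential at a critical point is $\exp(-\operatorname{Hess}\mathcal L_\alpha)$. It follows that almost every trajectory has a limit with positive semidefinite Hessian.

At such a limit, (7) shows that the span of $\phi$ is invariant under $J_\psi$. Suppose $\operatorname{gap}_{J_\psi}(\phi)>0$. Then some eigenvector inside this span has a smaller eigenvalue than some eigenvector orthogonal to it. Rotating the first toward the second by an angle $\vartheta$ lowers $\mathcal L_\alpha$ by a positive multiple of $\sin^2\vartheta$, which contradicts the Hessian condition. The same argument gives $\operatorname{gap}_{G_{\phi,\alpha}}(\psi)=0$. Lemma 3 and (1) conclude the proof. ∎

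### B.3 Proof of Theorem 3

**Lemma 4.** *Let $0\preceq A\preceq\Sigma$. Let $V_0$ have $d$ orthonormal columns whose span contains $d$ independent $\mathcal N(0,\Sigma)$ vectors. Let $V_{j+1}=\operatorname{orth}(V_j+\eta\Delta_j)$, where $V_j^\top\Delta_j=0$ and, given the past,*
$$\mathbb E\Delta_j=\Pi_{V_j}^\perp AV_j,\qquad\mathbb E\|\Delta_j\|^2\le\sigma^2 .$$
*For $\varepsilon,\delta\in(0,1)$, choose*
$$b\ge\max\Big\{1,\frac{d^5\operatorname{tr}\Sigma}{\varepsilon\delta^3}\Big\},\qquad a=\frac\delta{4b},\qquad t\ge\frac{64\sigma^2b}{a^3\varepsilon^2\delta^2},\qquad\eta^2=\frac{a^3b}{4t\sigma^2}.$$
*If $\tau$ is independent and uniform on $\{0,\dots,t-1\}$, then $\operatorname{gap}_A(V_\tau)\le2\varepsilon$ with probability at least $1-4\delta$.*

*Proof.* Let $r$ be the number of $i\le d$ with $\lambda_i(A)\ge\varepsilon/d$. If $r=0$, the gap is always at most $\varepsilon$. Otherwise let $U$ hold the top $r$ eigenvectors of $A$. Define
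$$C=U^\top\Pi_VU,\qquad R=(C+aI)^{-1},\qquad f(V)=\operatorname{tr}R .$$

*Initialization.* Let $\Omega$ hold the first $r$ Gaussian vectors. Then $U^\top\Omega=(U^\top\Sigma U)^{1/2}\mathcal G$, where $\mathcal G$ is a standard Gaussian $r\times r$ matrix and $U^\top\Sigma U\succeq\frac\varepsilon dI$. The matrix $X=\Omega(U^\top\Omega)^{-1}$ solves $(\Pi_{V_0}U)^\top X=I$. Hence $C$ is invertible, and the solution of least norm has squared norm $\operatorname{tr}C^{-1}$. It follows that
$$f(V_0)\le\|X\|^2\le\tfrac d\varepsilon\|\Omega\|^2\|\mathcal G^{-1}\|^2 .$$
By Markov's inequality, $\|\Omega\|^2\le d\operatorname{tr}\Sigma/\delta$ with probability at least $1-\delta$. The norm of each row of $\mathcal G^{-1}$ is the reciprocal of the distance from one column of $\mathcal G$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$, so it is below $\delta/r$ with probability at most $\delta/r$. Thus $\|\mathcal G^{-1}\|^2\le d^3/\delta^2$ with probability at least $1-\delta$.

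So $f(V_0)\le b$ with probability at least $1-2\delta$. We condition on such a $V_0$.

*One step.* Write $V,V_+$ for consecutive iterates and $\Pi,\Pi_+$ for their projectors. From $V+\eta\Delta=V_+(I+\eta^2\Delta^\top\Delta)^{1/2}$ we get
$$\Pi_+-\Pi=\eta(\Delta V^\top+V\Delta^\top)+\eta^2(\Delta\Delta^\top-V_+\Delta^\top\Delta V_+^\top).$$
Also $\|\Pi_+-\Pi\|^2=2\|\Pi^\perp V_+\|^2\le2\eta^2\|\Delta\|^2$. With $E=C_+-C$, the resolvent identity gives
$$R_+=R-RER+RER_+ER .$$
We take traces and conditional expectations, using $\|R\|_2,\|R_+\|_2\le1/a$ and $a\le1$:
$$\mathbb Ef(V_+)\le f(V)-\eta D(V)+\frac{4\eta^2\sigma^2}{a^3},\qquad D(V):=\operatorname{tr}\big(R^2U^\top(A\Pi+\Pi A-2\Pi A\Pi)U\big). \tag{8}$$

*Drift.* Choose an orthonormal basis $u_1,\dots,u_r$ of the span of $U$ that diagonalizes $C$, with eigenvalues $c_i\in[0,1]$. The vectors $v_i=\Pi u_i/\sqrt{c_i}$ with $c_i>0$ are orthonormal, lie in the span of $V$, and satisfy $\Pi_Uv_i=\sqrt{c_i}\,u_i$. Since $A$ preserves the span of $U$, we have $u_i^\top A\Pi u_i=c_iu_i^\top Au_i$. Therefore
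$$D(V)=\sum_{i:\,c_i>0}\frac{2c_i}{(c_i+a)^2}\big(u_i^\top Au_i-v_i^\top Av_i\big).$$
Every term is nonnegative, because
$$v_i^\top Av_i\le c_iu_i^\top Au_i+(1-c_i)\lambda_{r+1}(A)\le u_i^\top Au_i .$$
If all $c_i\ge a$, every coefficient is at least $\frac12$, and so
$$D(V)\ge\tfrac12\Big(\sum_{i\le r}\lambda_i(A)-\operatorname{tr}(V^\top AV)\Big)\ge\tfrac12\big(\operatorname{gap}_A(V)-\varepsilon\big). \tag{9}$$

*Conclusion.* Our choices give $4t\eta^2\sigma^2/a^3=b$ and $\eta t\ge4b/(\varepsilon\delta)$. Summing (8),
$$\mathbb Ef(V_\tau)\le2b,\qquad\mathbb ED(V_\tau)\le\frac{2b}{\eta t}\le\frac{\varepsilon\delta}2 .$$
If some $c_i<a$, then $f>1/(2a)$. At time $\tau$ this has probability at most $4ab=\delta$. Likewise, $D(V_\tau)>\varepsilon/2$ has probability at most $\delta$. Outside these two events, (9) gives the claim. ∎

We now prove the theorem. Put $\varepsilon'=\varepsilon/5$ and $\delta'=\delta/9$, and assume first that $p\ge\min\{4\nu,N\}$.

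**Truncation.** The numbers $\gamma^j\|K_z^j\|_2$ are submultiplicative and sum to at most $\kappa$. One of them with $1\le j\le\lceil2\kappa\rceil$ is therefore at most $\frac12$. Since $M_z-M_z^{(n)}=\gamma^nK_z^nM_z$ and $\|M_z\|\le\sqrt\Lambda$,
$$\|M_z-M_z^{(n)}\|\le e_n:=\kappa\sqrt\Lambda\;2^{-\lfloor n/\lceil2\kappa\rceil\rfloor}.$$
Choose $n=O(\kappa\log(2\Lambda/\varepsilon))$ so that $2\sqrt\Lambda e_n\le\varepsilon'$. We mark quantities built from $M_z^{(n)}$ with the superscript $(n)$. The map $M\mapsto M-\Pi_\phi M\Pi_\psi$ is an orthogonal projection and $\|M_z^{(n)}\|\le\sqrt\Lambda$. Hence $|\mathcal E-\mathcal E^{(n)}|\le\varepsilon'$ for all encoders.

**Encoders.** By Theorem 1 with $\alpha=1$, stages 1 and 2 are instances of the iteration in Lemma 4, with $\Delta=-g$ and $\sigma^2=48\Lambda^2$. In stage 1,
$$A=G^{(n)}\preceq\kappa^2\,\mathbb E_zP_z^\top P_z .$$
In stage 2 we condition on $\psi$. Using $M_z^{(n)}=P_z+\gamma K_zM_z^{(n-1)}$,
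$$A=J_\psi^{(n)}\preceq2\Lambda\,\mathbb E_z\big(P_zP_z^\top+\gamma^2K_zK_z^\top\big).$$
Each right-hand side is a multiple of the covariance used to initialize that stage, and rescaling does not change a span. Both have trace at most $2\Lambda(\Lambda+\nu)$.

Lemma 4 thus applies to both stages with $\varepsilon',\delta'$ and a common choice of $b,t,\eta$, where $t$ is polynomial in the stated quantities. With probability at least $1-8\delta'$, both gaps are at most $2\varepsilon'$. Apply Lemma 3 to the family $M_z^{(n)}$. The gaps contribute at most $4\varepsilon'$. Returning to $M_z$ on both sides costs at most $3\varepsilon'$, because $1+k/d_\psi\le2$. Hence
$$\mathcal E(\phi,\psi)\le2(1+k/d_\psi)\,\mathrm{OPT}(d_\phi,k)+7\varepsilon' .$$

**Predictors.** We also require $t\ge2\Lambda/(\varepsilon'\delta')$. By Theorem 1 and Markov's inequality, $\mathbb E_z\|T_z-\phi^\top M_z^{(n)}\psi\|^2\le\varepsilon'$ with probability at least $1-\delta'$. In that case
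$$\mathbb E_z\|T_z-T_z^\star\|^2\le2\varepsilon'+2e_n^2\le3\varepsilon' .$$
Equation (1) now gives the theorem.

**Arbitrary $p$.** For fixed $n$, the matrices $\hat T_z,g_\phi,g_\psi$ are bounded uniformly over all orthonormal encoders and random features. The same proof applies with these bounds in place of statement 3 of Theorem 1. ∎

### B.4 Proof of Theorem 4

**Construction.** Let $m=4d$, and let $z$ be uniform on $\{1,\dots,m\}$. Since $\gamma>2/3$, we have $2/(\gamma H)<3/H<1$. We can therefore choose integers $0<R'<R$ with
$$w:=1-(1-2R'/R)^2\in\big[\,2/(\gamma H),\ 3/H\,\big].$$
The states are $s=(s_0,\dots,s_m)\in\{\pm1\}\times\{1,\dots,R\}^m$. Define the unit-norm functions
$$e(s)=1,\qquad u(s)=s_0,\qquad v_z(s)=s_0\,(-1)^{\mathbf 1\{s_z\le R'\}} .$$
The function $e$ is orthogonal to the others. Moreover, $(u^\top v_z)^2=1-w$, and $v_z^\top v_{z'}=1-w$ for $z\ne z'$.

Action $z$ moves to a uniformly random state with the same value of $v_z$, and $\pi_z$ always plays action $z$. Thus $K_z=P_z=ee^\top+v_zv_z^\top$ is an orthogonal projector, and $M_z=HP_z$. Taking $\phi=\psi=[e,u]$ gives
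$$\mathrm{OPT}(2,2)\le\tfrac12H^2\big(1-(1-w)^2\big)\le wH^2\le3H .$$

**Every encoder misses part of most $v_z$.** Fix $\phi$ of width at most $d$, and let $\mathcal I=\{z:\|\phi^\top v_z\|^2>1-w/2\}$. The Gram matrix of $(v_z)_{z\in\mathcal I}$ is $(1-w)\mathbf 1\mathbf 1^\top+wI$. If $\mathcal I$ is nonempty, Ky Fan's principle gives
$$(1-w/2)|\mathcal I|<\sum_{z\in\mathcal I}\|\phi^\top v_z\|^2\le(1-w)|\mathcal I|+wd .$$
Hence $|\mathcal I|<2d=m/2$.

**Bootstrapping amplifies the missing part.** Let $z\notin\mathcal I$. The matrix $\phi^\top P_z\phi$ is a sum of two positive semidefinite matrices of rank at most one. Its second eigenvalue is therefore at most $\|\phi^\top v_z\|^2\le1-w/2$. By (2) and $\|\phi^\top P_z\psi\|_2\le1$, the second singular value satisfies
$$\sigma_2(\phi T_z^{\rm TD}\psi^\top)\le\frac1{1-\gamma(1-w/2)}\le\frac H2 .$$
Since $\sigma_2(M_z)=H$, Weyl's inequality gives $\|\phi T_z^{\rm TD}\psi^\top-M_z\|\ge H/2$. This holds for more than half of the policies, so $\mathcal L_{\rm SM}\ge\frac12\cdot\frac12\cdot\frac{H^2}4=H^2/16$. ∎

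**Remark (tightness).** Suppose $\|K_z\|_2\le1$, as holds for symmetric kernels and uniform data. We use the argument of Tsitsiklis and Van Roy (1999). The error $E_z=\phi T_z^{\rm TD}-M_z\psi$ satisfies $E_z=\gamma\Pi_\phi K_zE_z-\Pi_\phi^\perp M_z\psi$. Its two terms are orthogonal, so $(1-\gamma^2)\|E_z\|^2\le\|\Pi_\phi^\perp M_z\psi\|^2$. Since
$$\|\phi T_z^{\rm TD}\psi^\top-M_z\|^2=\|E_z\|^2+\|M_z\Pi_\psi^\perp\|^2 ,$$
optimal encoders with the predictor (2) have loss at most $\mathrm{OPT}/(1-\gamma^2)\le H\cdot\mathrm{OPT}$.
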